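# The Number of Generator Evaluations Needed for Prior Image-Constrained Reconstruction under Path Length Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Style-based generative models allow an object to be estimated from few measurements when some of its styles are known from a prior image. Existing guarantees, stated in terms of the average Jacobian of the generator, concern the exact minimizer of a non-convex objective. This study determines the accuracy that remains attainable when the generator is a black box that can be evaluated only $Q$ times.

The latent vector is standard Gaussian with $P$ free coordinates, and the Jacobian has mean squared Frobenius norm at most $a^2$. The $m\times n$ sensing matrix is chosen independently of the generator, with $P\ll m\le P^{1+o(1)}$ and $n\gg m$. For $Q=P^q$ with a non-integer $q>2$, the noiseless minimax mean squared error is shown to converge to exactly $a^2/\lceil q\rceil$ as $P\to\infty$. Access to full Jacobians saves exactly one power of $P$. Only evaluations are counted, and other computation is unrestricted. The lower bound holds for all adaptive algorithms and typical objects, and uses no complexity assumption.

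## 1. Introduction

Generative models have become a common way to regularize ill-posed imaging problems. If the object lies in the range of a generator, the number of measurements needed is governed by the latent dimension rather than the number of pixels (Bora et al., 2017). Kelkar & Anastasio (2021) reduced this number further by copying some styles from a prior image, so that only $P$ latent coordinates remain unknown. They also replaced the Lipschitz constant by the average Frobenius norm $a$ of the Jacobian, which is controlled during the training of StyleGAN2. Their guarantee gives a typical object an error of order $\delta$, plus a nonlinearity term, from a number of measurements that is nearly linear in $P$ and logarithmic in $a/\delta$.

That guarantee applies to a global minimizer. The algorithm used in practice is projected Adam, which accesses the generator only through forward and backward passes. It is natural to ask how much of the guarantee can be extended to this algorithm, or to any other with the same access.

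In this study, the question is answered with a sharp exponent and a sharp constant. Let $a^2/\delta^2>3$ be a fixed non-integer. Suppose that the latent vector is Gaussian, that the sensing matrix is non-adaptive, and that $P\ll m\le P^{1+o(1)}$ and $n\gg m$. Then the number of evaluations necessary and sufficient for root mean squared error $\delta$, in the worst case over generators, is

$$P^{\lfloor a^2/\delta^2\rfloor+o(1)} .$$

Thus the ratio $a/\delta$, which enters the number of measurements through its logarithm, enters the exponent of the number of evaluations through its square. The hard generators are linear in each style. They satisfy both regularity assumptions of Kelkar & Anastasio, with a small nonlinearity term.

**Related work.** Kamath et al. (2019) and Liu & Scarlett (2019) proved lower bounds on the number of measurements, with no restriction on computation. Inverting a ReLU generator is NP-hard (Lei et al., 2019), and takes exponential time under standard hypotheses (Keles & Hegde, 2023). These results concern worst-case targets. Gupta et al. (2024) derived the hardness of posterior sampling from one-way functions. Convergence guarantees are known for random expansive networks (Hand & Voroninski, 2018) and for smooth, globally near-isometric generators (Latorre Gómez et al., 2019). None of these works determines the error attainable with a given number of evaluations.

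The upper bound below uses a known sampling method for function approximation (Wasilkowski & Woźniakowski, 2007; see also Cohen & Migliorati, 2017). Errors that drop at integer powers of the dimension are familiar from kernel regression (Ghorbani et al., 2021). Lower bounds for approximation do not transfer to reconstruction, because only one value of the generator is wanted and the measurements can steer the evaluations towards it.

The main contribution is a proof that such steering does not change the exponent. The hard instance is related to tensor PCA (Richard & Montanari, 2014) and to polynomial bandits (Huang et al., 2021). Truncated likelihood ratios were used for adaptive matrix queries by Simchowitz et al. (2018). The additional step here is a bound on the information gained about a *single* style.

The paper is organized as follows. Section 2 describes the model. Section 3 presents the algorithm and the hard generators. Section 4 states the results, and Section 5 discusses them. All proofs are given in Appendix A.

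## 2. Background

An object $\mathbf f\in\mathbb R^n$ is observed through $\mathbf g=H\mathbf f+\mathbf n$, where $H\in\mathbb R^{m\times n}$ and $\mathbf n$ is noise.

### 2.1. Prior image-constrained reconstruction

Let $G:\mathbb R^K\to\mathbb R^n$ be locally Lipschitz, with Jacobian $J$. The prior image $\mathbf f^{\rm PI}=G(\mathbf w^{\rm PI})$ and its latent vector $\mathbf w^{\rm PI}\sim\mathcal N(0,I_K)$ are known. The object is obtained by redrawing a known set of $P$ coordinates independently. Writing $F:\mathbb R^P\to\mathbb R^n$ for $G$ with the other coordinates frozen,

$$\tilde{\mathbf f}=F(\mathbf z),\qquad \mathbf z\sim\gamma_P:=\mathcal N(0,I_P).$$

This is the model in Theorem 4.1 of Kelkar & Anastasio (2021), written in whitened coordinates. They assume that a leaky-ReLU transform of the latent vector is Gaussian with covariance $\Sigma$. Whitening acts on each style separately, and multiplies the mean squared Jacobian norm by at most $\|\Sigma\|_{\rm op}$. All statements below refer to the whitened coordinates.

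### 2.2. Regularity of style-based generators

*Path length regularity* is used in the form

$$\mathbb E\|J(\mathbf w)\|_F^2\le a^2. \tag{AS1}$$

The original assumption bounds the mean and variance of $\|J\|_F$ separately, which implies a bound of this form. *Approximate local linearity* is the condition

$$\mathbb E\max_{\|\mathbf h\|\le\epsilon}\|G(\mathbf w+\mathbf h)-G(\mathbf w)-J(\mathbf w)\mathbf h\|^2\le\beta^2(\epsilon). \tag{AS2}$$

The noiseless error bound of Kelkar & Anastasio is of order $\delta+\sqrt K\beta(\delta/a)$.

### 2.3. Reconstruction with an evaluation budget

**Definition 2.1.** A *scheme with budget $Q$* first chooses $H$, possibly at random, independently of $G$ and of both images. It then receives $\mathbf g$, $\mathbf w^{\rm PI}$ and $\mathbf f^{\rm PI}$, evaluates the generator at $Q$ adaptively chosen points, and returns any $\hat{\mathbf f}\in\mathbb R^n$. A *value evaluation* at $\mathbf w$ returns $G(\mathbf w)$. A *Jacobian evaluation* also returns $J(\mathbf w)$, where it exists. Randomization and all other computation are free.

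One step of Adam, gradient descent or Langevin dynamics in the latent space costs at most one Jacobian evaluation. For $\mathbf n=0$, let

$$\mathcal R(Q)=\inf_{\text{schemes}}\ \sup_{G\text{ satisfying AS1}}\ \frac{\mathbb E\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2}{a^2}.$$

This risk is written $\mathcal R_{\rm val}$ or $\mathcal R_{\rm Jac}$, according to the type of evaluation.

## 3. Approach

### 3.1. Reconstruction using a polynomial surrogate

Let $h_\alpha$ be the orthonormal Hermite polynomials for $\gamma_P$. Set $N_D=\binom{P+D}{D}$ and $\Psi_D=\sum_{|\alpha|\le D}h_\alpha^2$. Given a vector- or matrix-valued function $\Phi$, draw $\mathbf z^1,\dots,\mathbf z^Q$ independently from the probability measure $(\Psi_D/N_D)\gamma_P$, and form

$$\mathcal E_{D,Q}\Phi=\sum_{|\alpha|\le D}\Bigg(\frac1Q\sum_{j=1}^Q\frac{N_D\,h_\alpha(\mathbf z^j)}{\Psi_D(\mathbf z^j)}\Phi(\mathbf z^j)\Bigg)h_\alpha .$$

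**Algorithm 1** (degree $D$, mesh size $\eta\le1$).

1. Build a polynomial $\hat F$ of degree at most $D$.
   - With value evaluations, set $\hat F=\mathbf f^{\rm PI}+\mathcal E_{D,Q}(F-\mathbf f^{\rm PI})$.
   - With Jacobian evaluations, choose $\hat F$ so that $\nabla\hat F$ is closest in $L^2(\gamma_P)$ to $\mathcal E_{D-1,\lfloor Q/2\rfloor}\nabla F$. Set its mean to the average of $F$ at $\lfloor Q/2\rfloor$ independent Gaussian points.
2. Partition $\mathbb R^P$ into cubes of side $\eta$. Let $\mathcal C$ consist of the mean of $\hat F$ and its conditional means on the cubes that meet the centered ball of radius $2\sqrt P$.
3. Return $\hat{\mathbf f}=\arg\min_{\mathbf c\in\mathcal C}\|\mathbf g-H\mathbf c\|$.

The measurements play no part in the choice of evaluation points.

### 3.2. Multilinear style generators

For $1\le\ell\le P$, set $k=\lfloor P/\ell\rfloor$ and $N=k^\ell$. Group $k\ell$ of the free coordinates into styles $\mathbf z_1,\dots,\mathbf z_\ell\in\mathbb R^k$, and define

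$$G_A(\mathbf w)=\frac{\lambda}{\sqrt N}\,A(\mathbf z_1\otimes\cdots\otimes\mathbf z_\ell),\qquad \lambda^2=\frac{a^2}{\ell(1+n^{-1/4})}. \tag{1}$$

The entries of $A\in\mathbb R^{n\times N}$ are drawn independently from $\mathcal N(0,1/n)$. Each style modulates the output multiplicatively.

A value evaluation reveals $A$ on one vector of $\mathbb R^N$. A Jacobian evaluation reveals it on a subspace of dimension at most $P$. The unmeasured part of the object can be predicted only if these subspaces capture an appreciable part of the object's style tensor.

## 4. Theoretical Analysis

**Notation 4.1.** Limits are taken as $P\to\infty$, and the other parameters may depend on $P$. The symbol $C_\ell$ denotes constants that depend only on $\ell$. Let $x=(x_1,\dots,x_\ell)$ consist of independent uniform unit vectors in $\mathbb R^k$, and let $\phi=x_1\otimes\cdots\otimes x_\ell$.

**Lemma 4.1 (Sufficient budget).** Let $1\le D=o(P)$ and $m/(P\log(D+1))\to\infty$. Suppose that $DN_D/Q\to0$ for value evaluations, or that $DN_{D-1}/Q\to0$ for Jacobian evaluations. Let $H$ have independent $\mathcal N(0,1/m)$ entries, and let $\|\mathbf n\|\le\nu$. Then Algorithm 1 with $\eta=D^{-1/2}e^{-\sqrt{m/P}}$ satisfies

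$$\big(\mathbb E\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2\big)^{1/2}\le(1+o(1))\Big(\frac a{\sqrt{D+1}}+2\nu\Big),$$

uniformly over generators satisfying AS1.

The lower bound rests on the following game.

**Lemma 4.2 (Adaptive queries).** Let $B\in\mathbb R^{m\times N}$ have independent standard Gaussian entries and be independent of $x$. A randomized player is given $y=B\phi$. The player chooses $Q$ vectors $v\in\mathbb R^N$ adaptively, and receives $Bv$ for each. Let $\sigma$ be the norm of the projection of $\phi$ onto their span.

(i) For every $\ell$, with $\zeta=\sqrt{mQ/N}$, it holds that $\mathbb P(\sigma^2>\zeta)\le13\zeta$.

(ii) If $\ell\ge3$, $m\ge k$, $\theta\ge k^{-1/6}$ and $Q\le\theta^6N$, then

$$\mathbb P(\sigma>\theta)\le C_\ell\,(m/k)^3\theta^2 .$$

Part (i) covers the range $Q\ll N/m$, where the answers carry almost no information about $x$. On its own, it would miss the correct exponent by one. Part (ii) closes this gap. For $m=O(k)$, it shows that a constant fraction of all $N$ directions must be queried.

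**Lemma 4.3 (Necessary budget).** Let $m\ge P$ and $n/m\to\infty$. Set $Q'=Q+1$ for value evaluations and $Q'=PQ+1$ for Jacobian evaluations. Suppose that either

(i) $mQ'/k^\ell\to0$, or

(ii) $\ell\ge3$ is fixed and $(m/P)^9\max\{Q'/P^\ell,\,1/P\}\to0$.

Then for every scheme there is a generator (1) satisfying AS1 for which, with $\mathbf n=0$,

$$\mathbb E\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2\ge(1-o(1))\,a^2/\ell .$$

If $\ell$ is fixed, the generator can be chosen to have three further properties:

- The squared error is at least $(1-o(1))a^2/\ell$ with probability $1-o(1)$.
- $\mathbb E(\|J\|_F-a)^2=o(a^2)$.
- AS2 holds with $\beta(\epsilon)\le C_\ell\,a\epsilon^2/P$ for $\epsilon\le1$.

These lemmas lead to the main result.

**Theorem 4.1.** Let $n/m\to\infty$.

(a) Suppose that $m/P\to\infty$ and $m\le P^{1+o(1)}$. For a fixed non-integer $q$,

$$\mathcal R_{\rm val}(\lfloor P^q\rfloor)\to\frac1{\lceil q\rceil}\quad(q>2),\qquad\qquad \mathcal R_{\rm Jac}(\lfloor P^q\rfloor)\to\frac1{\lceil q\rceil+1}\quad(q>1).$$

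(b) Suppose that $m/(P\log P)\to\infty$ and $m\le P^{O(1)}$. If $\log Q/\log P\to\infty$ and $\log Q=o(P)$, then for both types of evaluation

$$\mathcal R(Q)=(1+o(1))\,\frac{\log(P/\log Q)}{\log Q}.$$

In the setting of (a), let $a^2/\delta^2>3$ be a fixed non-integer. It follows that error $\delta$ takes $P^{\lfloor a^2/\delta^2\rfloor+o(1)}$ value evaluations, or $P^{\lfloor a^2/\delta^2\rfloor-1+o(1)}$ Jacobian evaluations.

Polynomially many additional measurements do not remove the obstruction. If $P\le m\le P^\mu$ and $n/m\to\infty$, then Lemma 4.3(i) gives $\liminf\mathcal R_{\rm val}(\lfloor P^q\rfloor)\ge1/(\lfloor q+\mu\rfloor+1)$.

## 5. Discussion and Conclusion

For fixed $\ell$, $K=O(P)$ and $\delta\le a$, the hard generators have $\sqrt K\beta(\delta/a)=o(\delta)$. They therefore lie in the regime where the guarantee of Kelkar & Anastasio promises error $O(\delta)$. Yet with $m\le P^{1+o(1)}$, $n\gg m$ and $\ell\ge3$, a run of $P^{\ell-1-\varepsilon}$ gradient steps leaves an error of at least $(1-o(1))a/\sqrt\ell$ on most objects, for any fixed $\varepsilon>0$. Extending that guarantee to such algorithms requires further assumptions on the generator.

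The results have several limitations. Algorithm 1 is economical in evaluations, but its last step is an exhaustive search. The hard generators are large random tensors, so the lower bound does not predict the behavior of a particular trained network. It also does not cover methods that inspect the weights, or sensing matrices designed from the generator.

Lastly, the proof of Lemma 4.2(ii) needs at least three styles. For value evaluations with $1<q<2$, the results only place the limit points of the risk in $[1/3,1/2]$. That case remains open.

## A. Theoretical Analysis

**Notation A.1.** For a random vector $X$, write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and the orthogonal projection onto $U$ by $\Pi_U$. The following standard results are used.

1. *Gaussian log-Sobolev inequality.* If $\rho$ is a smooth positive density with respect to $\gamma_m$, then $\mathrm{KL}(\rho\gamma_m\,\|\,\gamma_m)\le\frac12\int\|\nabla\log\rho\|^2\rho\,d\gamma_m$.
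2. *Hypercontractivity.* A scalar or vector polynomial $X$ of degree $d$ in Gaussian variables satisfies $\|X\|_{L^p}\le(p-1)^{d/2}\|X\|_{L^2}$ for $p\ge2$.
3. *Donsker–Varadhan inequality.* If $X'$ is a copy of $X$ independent of $T$, then $\mathbb E\psi(X,T)\le I(X;T)+\log\mathbb Ee^{\psi(X',T)}$.
4. *Latała's inequality* (Latała, 2006). For a tensor $S$ of order $d$, independent standard Gaussian vectors $g_i$, and $p\ge2$,
$$\|\langle S,g_1\otimes\cdots\otimes g_d\rangle\|_{L^p}\le C_d\sum_{\mathcal P}p^{|\mathcal P|/2}\|S\|_{\mathcal P}.$$
The sum runs over partitions of the $d$ indices. The norm $\|S\|_{\mathcal P}$ is the largest inner product of $S$ with a product of tensors of unit Euclidean norm, one for each block of $\mathcal P$.

The length and direction of $\mathbf z_i\sim\gamma_k$ are independent, and $\mathbb E\|\mathbf z_i\|^p\ge k^{p/2}$ for $p\ge2$. Hence every $d$-linear map $\Phi$ satisfies

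$$\|\Phi(x_1,\dots,x_d)\|_{L^p}\le k^{-d/2}\|\Phi(\mathbf z_1,\dots,\mathbf z_d)\|_{L^p}. \tag{2}$$

Three preparatory lemmas are proved first. The first splits the projection of $\phi$ onto a small subspace into single-style terms and a strongly concentrated remainder.

**Lemma A.1.** Let $2\le p\le k$, and let $\Pi$ be an orthogonal projection on $\mathbb R^N$ of rank at most $\theta^6N$. There are subspaces $U_i\subseteq\mathbb R^k$ of dimension at most $k\theta^4$, and a matrix $S$ with $\|S\|_{\rm op}\le1$, such that

$$\|\Pi\phi\|\le\|S\phi\|+\sum_{i=1}^\ell\|\Pi_{U_i}x_i\|\quad\text{for every }x,$$

$$\|S\phi\|_{L^p}\le C_\ell\big(\theta^3+\theta\sqrt{p/k}+p/k\big).$$

*Proof.* Define the positive semidefinite matrix $M_i$ by

$$u^\top M_iu=\mathbb E\|\Pi(x_1\otimes\cdots\otimes u\otimes\cdots\otimes x_\ell)\|^2,$$

with $u$ in position $i$. Its trace is $\operatorname{rank}(\Pi)/k^{\ell-1}\le k\theta^6$. Let $U_i$ be spanned by its eigenvectors with eigenvalue above $\theta^2$, so that $\dim U_i\le k\theta^4$. Set $S=\Pi\bigotimes_i(I-\Pi_{U_i})$. The first inequality follows by replacing the factors of $\phi$ one at a time.

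Regard $S$ as a tensor with an output index $0$ and input indices $1,\dots,\ell$. For a standard Gaussian $g_0$ independent of $X$, we have $\|\langle g_0,X\rangle\|_{L^p}\ge c\sqrt p\,\|X\|_{L^p}$ with an absolute $c>0$. Therefore (2) and Latała's inequality give

$$\|S\phi\|_{L^p}\le C_\ell\sum_{\mathcal P}k^{-\ell/2}p^{(|\mathcal P|-1)/2}\|S\|_{\mathcal P}.$$

Suppose that $d$ indices lie outside the block containing $0$, so that $|\mathcal P|-1\le d$. Then $\|S\|_{\mathcal P}$ is at most the largest Frobenius norm obtained by inserting a unit tensor into those $d$ inputs. There are three cases.

- If $d=0$, then $\|S\|_{\mathcal P}^2\le\theta^6N$. The summand is at most $\theta^3$.
- If $d=1$, then $\|S\|_{\mathcal P}^2\le k^{\ell-1}\theta^2$ by the choice of $U_i$. The summand is at most $\theta\sqrt{p/k}$.
- If $d\ge2$, then $\|S\|_{\mathcal P}^2\le k^{\ell-d}$, because $\|S\|_{\rm op}\le1$. The summand is at most $(p/k)^{d/2}\le p/k$. ∎

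**Notation A.2 (The stopped game).** Consider the game of Lemma 4.2 with $Q\le N$, and let $\omega$ be the player's randomness. By Gram–Schmidt, the queries $v_1,\dots,v_Q$ may be assumed orthonormal. Write

$$b_t=Bv_t,\qquad c_t=\langle v_t,\phi\rangle,\qquad d_t=1-\sum_{s\le t}c_s^2 .$$

Fix $\theta>0$ with $\theta^2\le1/2$. Let $\tau$ be the first $t$ with $1-d_t>\theta^2$, and let $\tau=Q+1$ if there is none. Thus $\{\sigma>\theta\}=\{\tau\le Q\}$.

Before query $t$ is answered, a flag announces whether $\tau=t$. If so, the game ends without that answer. The record of the stopped game is $T=(\omega,y,\tau,b_1,\dots,b_{\tau-1})$. Let $T_t$ be the record up to the end of round $t$. For $0\le t<\tau$, define

$$X_t=\frac{y-\sum_{s\le t}c_sb_s}{d_t},\qquad L_t=d_t^{-m/2}\exp\Big(\frac{\|y\|^2-d_t\|X_t\|^2}{2}\Big).$$

In the *null game*, the same player receives $y,b_1,\dots,b_Q$ drawn independently from $\gamma_m$, independently of $x$.

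**Lemma A.2.** On $\{t<\tau\}$, the conditional density of $b_t$ given $x$ and the past is $L_t/L_{t-1}$ with respect to $\gamma_m$. Moreover,

$$\mathbb E\max_{t<\tau}\|X_t-y\|^2\le8m\theta^2, \tag{3}$$

$$\mathbb P\big(\log L_{\tau-1}>2m\theta^2+s\big)\le5m\theta^2/s^2\qquad(s>0). \tag{4}$$

*Proof.* Condition on $x$ and the past. The matrix $B$ is known on the span of $\phi,v_1,\dots,v_{t-1}$, and is standard Gaussian on its orthogonal complement. The projection of $v_t$ onto this span is $c_t(\phi-\sum_{s<t}c_sv_s)/d_{t-1}$. Hence, with a fresh $\xi_t\sim\gamma_m$,

$$b_t=c_tX_{t-1}+\sqrt{d_t/d_{t-1}}\;\xi_t,\qquad X_t=X_{t-1}-\frac{c_t}{\sqrt{d_td_{t-1}}}\,\xi_t .$$

Expanding the squares gives $\|b_t\|^2-\|\xi_t\|^2=d_{t-1}\|X_{t-1}\|^2-d_t\|X_t\|^2$, which proves the density formula.

The event $\{t<\tau\}$ is determined by $x$ and the past. The process $X_t-y$, stopped at $\tau-1$, is therefore a martingale starting at zero. Its increments have conditional covariance $(1/d_t-1/d_{t-1})I_m$. These covariances sum to at most $\theta^2(1-\theta^2)^{-1}I_m\preceq2\theta^2I_m$. Doob's inequality gives (3), and the same covariance bound gives $\mathbb E\langle y,X_{\tau-1}-y\rangle^2\le2m\theta^2$.

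Finally, $-\log d_{\tau-1}\le2\theta^2$, so

$$\log L_{\tau-1}\le\tfrac32m\theta^2+W,\qquad W=\tfrac12\theta^2(\|y\|^2-m)+|\langle y,X_{\tau-1}-y\rangle| .$$

Since $y\sim\gamma_m$, we have $\mathbb EW^2\le m\theta^4+4m\theta^2\le5m\theta^2$. Markov's inequality gives (4). ∎

**Lemma A.3 (Information about one style).** For each $i$, let $\mu_i=\mathbb E[\phi\mid x_i,T]$. Then

$$I(x_i;T)\le\log(Q+1)+2m\,\mathbb E\|\mu_i\|^2+8m\theta^4+\tfrac12 .$$

*Proof.* Apply the chain rule to the record. Since $\|\phi\|=1$, the pair $(\omega,y)$ is independent of $x$ and contributes nothing. The flags together contribute at most the entropy of $\tau$, which is at most $\log(Q+1)$.

An answer $b_t$ contributes at most the expected divergence from $\gamma_m$ of its law given $x_i$ and the preceding record, including the current flag. By Lemma A.2, the density $\rho$ of this law is a mixture of the densities $L_t/L_{t-1}$. Since $\nabla_{b_t}\log L_t=c_tX_t$, Bayes' rule gives

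$$\nabla\log\rho(b_t)=\mathbb E[c_tX_t\mid x_i,T_t].$$

Apply the log-Sobolev inequality and write $X_t=y+(X_t-y)$. The answers then contribute at most

$$\mathbb E\sum_{t<\tau}\|y\|^2\big(\mathbb E[c_t\mid x_i,T_t]\big)^2+\mathbb E\sum_{t<\tau}c_t^2\|X_t-y\|^2 .$$

The second term is at most $8m\theta^4$, by (3) and $\sum_{t<\tau}c_t^2\le\theta^2$.

In the first term, $y$, $v_t$ and the event $\{t<\tau\}$ are determined by $T_t$. By Jensen's inequality, replacing $T_t$ by $T$ can only increase the expectation. The $v_t$ are orthonormal, so the first term is at most

$$\mathbb E\,\|y\|^2\sum_{t<\tau}\langle v_t,\mu_i\rangle^2\le\mathbb E\,\|y\|^2\|\mu_i\|^2\le2m\,\mathbb E\|\mu_i\|^2+\mathbb E(\|y\|^2-2m)_+ .$$

The last step uses $\|\mu_i\|\le1$. Since $(u-2m)_+\le(u-m)^2/(4m)$, the final expectation is at most $1/2$. ∎

**Proof of Lemma 4.2.**

*Part (i).* Assume $\zeta\le1/13$, since otherwise there is nothing to prove, and take $\theta^2=\zeta/m$. In the null game the queries are independent of $\phi$, and $\mathbb E\phi\phi^\top=I/N$. There, the event $\{\tau\le Q\}$ has probability at most $Q/(N\theta^2)=\zeta$. Changing measure on each event $\{\tau=t\}$, and using (4) with $s=1$, gives

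$$\mathbb P(\tau\le Q)\le e^2\zeta+\mathbb P(L_{\tau-1}>e^2)\le(e^2+5)\zeta\le13\zeta .$$

Since $\theta^2\le\zeta$, part (i) follows.

*Part (ii).* Put $\kappa=m/k\ge1$. The claim is trivial unless $\kappa^3\theta^2$ is below a small constant depending on $\ell$, so assume that it is. The condition $\theta\ge k^{-1/6}$ gives

$$\frac1{m\theta^2}\le\theta^4,\qquad 1+\log(Q+1)\le C_\ell k^{1/3}\le C_\ell k\theta^4 .$$

Set $p=3m\theta^2+\log(Q+1)$. Then $p\ge2$ and $p/k\le C_\ell\kappa\theta^2\le1$.

*Step 1: change of measure.* Define a reference law for $(x,T)$ by ending the null game at an independent uniform time in $\{1,\dots,Q+1\}$. Under this law, $x$ and $T$ are independent. By Lemma A.2, the true law has density at most $(Q+1)L_{\tau-1}$ with respect to it. By (4) with $s=m\theta^2$, this density exceeds $e^p$ with true probability at most $5\theta^4$.

Hölder's inequality on the complementary event shows that every function $\psi(x,T)$ with values in $[0,1]$ satisfies

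$$\mathbb E\psi^2\le5\theta^4+e^2\sup_{T}\|\psi(\cdot,T)\|_{L^p}^2 . \tag{5}$$

On the right, the record is fixed and $x$ has its original uniform law.

*Step 2: little is learned about each style.* Let $u=u(x_i,T)$ be a unit vector in the direction of $\mathbb E[\bigotimes_{j\ne i}x_j\mid x_i,T]$, chosen arbitrarily if this vector is zero. Put $\psi=|\langle u,\bigotimes_{j\ne i}x_j\rangle|$. Jensen's inequality gives $\mathbb E\|\mu_i\|^2\le\mathbb E\psi^2$.

For fixed $T$, condition on $x_i$ and apply (2) and hypercontractivity. This gives

$$\|\psi(\cdot,T)\|_{L^p}\le(p/k)^{(\ell-1)/2}\le p/k .$$

This is the only place where $\ell\ge3$ is needed. By (5), $\mathbb E\|\mu_i\|^2\le C_\ell\kappa^2\theta^4$, and Lemma A.3 yields

$$I(x_i;T)\le C_\ell\,k\kappa^3\theta^4. \tag{6}$$

*Step 3: the game rarely stops.* Let $\Pi$ project onto the span of the $v_t$ with $t\le\min(\tau,Q)$. This span includes the unanswered query, and is determined by $T$. Take $U_i$ and $S$ from Lemma A.1. Applying (5) to $\psi=\|S\phi\|$ gives

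$$\mathbb E\|S\phi\|^2\le C_\ell\kappa^2\theta^4 .$$

For a fixed subspace $U$, Jensen's inequality in the squared length of $\mathbf z_i\sim\gamma_k$ gives

$$\mathbb Ee^{k\|\Pi_Ux_i\|^2/4}\le\mathbb Ee^{\|\Pi_U\mathbf z_i\|^2/4}=2^{\dim U/2}.$$

The Donsker–Varadhan inequality and (6) now imply

$$\frac k4\,\mathbb E\|\Pi_{U_i}x_i\|^2\le I(x_i;T)+k\theta^4\le C_\ell\,k\kappa^3\theta^4 .$$

By Lemma A.1, $\mathbb E\|\Pi\phi\|^2\le C_\ell\kappa^3\theta^4$. Since $\|\Pi\phi\|>\theta$ on $\{\tau\le Q\}$, Markov's inequality completes the proof. ∎

**Proof of Lemma 4.3.** Draw $A$ as in Section 3.2. Write the object as $\tilde{\mathbf f}=\lambda sA\phi$, where $x_i=\mathbf z_i/\|\mathbf z_i\|$ and $s=\prod_i(\|\mathbf z_i\|/\sqrt k)$. The factor $s$ is independent of $(A,x)$, and $\mathbb Es^2=1$.

Condition on $s$, $H$ and $\mathbf w^{\rm PI}$. By rotation invariance of $A$, the row space of $H$ may be assumed to lie in the first $m$ coordinates. Let $B/\sqrt n$ be the first $m$ rows of $A$, and let $A'$ be the remaining rows.

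A player in Lemma 4.2 can simulate the scheme with $Q'$ queries, treating $A'$ as private randomness. The extra query supplies the prior image. Apply part (i), or part (ii) with $\theta^6=\max\{Q'/N,1/k\}$. In both cases $\sigma\to0$ in probability, uniformly over the conditioning.

Now condition also on $x$, $B$, the randomness of the scheme and all the answers. The estimate $\hat{\mathbf f}$ is then fixed, while $A'$ is still Gaussian on the orthogonal complement of the queries. Hence $A'\phi$ is Gaussian with covariance $(1-\sigma^2)I_{n-m}/n$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson, 1955). The squared error therefore stochastically dominates $\lambda^2s^2(1-\sigma^2)\chi^2_{n-m}/n$. Since $n/m\to\infty$,

$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2\ge(1-o(1))\,s^2a^2/\ell \tag{7}$$

with probability $1-o(1)$, uniformly in $s$.

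Each style contributes $\lambda^2\|A\|_F^2/N$ to $\mathbb E_{\mathbf w}\|J\|_F^2$. The ratio $\|A\|_F^2/N$ has the law of $\chi^2_{nN}/(nN)$. By Chebyshev's inequality, the set $\mathcal A$ of matrices for which AS1 holds has probability $1-o(1)$. Intersecting this event with (7) and integrating over $s$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2\big]\ge(1-o(1))\,a^2/\ell .$$

Some $A\in\mathcal A$ therefore satisfies the first claim.

Let $\ell$ now be fixed. It suffices to show that each further property holds for a set of $A$ of probability $1-o(1)$. The first follows from (7) and Markov's inequality, because $s\to1$ in probability.

For the second, style $i$ contributes $\lambda^2\prod_{j\ne i}(\|\mathbf z_j\|^2/k)$ times an independent $\chi^2_{nk}/(nk)$ variable to $\|J\|_F^2$. Thus $\|J\|_F^2/a^2\to1$ in $L^1$, jointly over $A$ and $\mathbf w$. The property follows from $(\|J\|_F-a)^2\le\big|\|J\|_F^2-a^2\big|$ and Markov's inequality.

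For the third, take a $1/(2\ell)$-net of each unit sphere. The product of these nets has at most $(4\ell+1)^P$ points, and $\sup_x\|A\phi\|$ is at most twice the maximum over it. Since $n\ge P$, a union bound gives $\sup_x\|A\phi\|\le C_\ell$ with probability $1-o(1)$. By multilinearity, the remainder in AS2 then has norm at most

$$C_\ell\,a\sum_{E\subseteq\{1,\dots,\ell\},\ |E|\ge2}\Big(\frac\epsilon{\sqrt k}\Big)^{|E|}\prod_{j\notin E}\frac{\|\mathbf z_j\|}{\sqrt k}.$$

For $\epsilon\le1$, its $L^2$ norm is at most $C_\ell a\epsilon^2/P$. ∎

**Proof of Lemma 4.1.** Norms of functions are taken in $L^2(\gamma_P)$, and expectations include the frozen coordinates.

*Step 1: the surrogate.* If $F=\sum_\alpha F_\alpha h_\alpha$, then $\|\nabla F\|^2=\sum_\alpha|\alpha|\|F_\alpha\|^2$. This identity gives the Poincaré inequality. It also shows that the truncation $F_{\le D}$ satisfies $\mathbb E\|F-F_{\le D}\|^2\le a^2/(D+1)$.

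The coefficients of $\mathcal E_{D,Q}\Phi$ are unbiased. Their total variance is at most

$$\frac1Q\int\frac{N_D^2}{\Psi_D^2}\,\Psi_D\,\|\Phi(\mathbf z)\|^2\,\frac{\Psi_D}{N_D}\,d\gamma_P=\frac{N_D}Q\|\Phi\|^2 .$$

For value evaluations, $\mathbb E\|F-\mathbf f^{\rm PI}\|^2\le2a^2$. Hence $\Delta:=\mathbb E\|\hat F-F_{\le D}\|^2\le2a^2N_D/Q$.

For Jacobian evaluations, $(\nabla F)_{\le D-1}=\nabla F_{\le D}$. Projecting the estimate onto the space of gradients cannot increase its distance from $\nabla F_{\le D}$. The Poincaré inequality, together with the variance of the estimated mean, gives $\Delta\le a^2(N_{D-1}+1)/\lfloor Q/2\rfloor$.

In both cases $\Delta=o(a^2/D)$. Therefore

$$\mathbb E\|F-\hat F\|^2\le(1+o(1))\frac{a^2}{D+1},\qquad\mathbb E\|\nabla\hat F\|^2\le2a^2+2D\Delta=O(a^2).$$

*Step 2: the finite set $\mathcal C$.* Let $\rho$ be a unimodal probability density on an interval of length $\eta$, with mode $t_0$. Since $\rho(t)\le\rho(u)$ for $u$ between $t_0$ and $t$, the Cauchy–Schwarz inequality gives

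$$\int(\psi(t)-\psi(t_0))^2\rho(t)\,dt\le\eta^2\int\psi'(u)^2\rho(u)\,du .$$

By tensorization, $\gamma_P$ conditioned on any cube has Poincaré constant at most $\eta^2$. Replacing $\hat F$ by its conditional means on the retained cubes thus adds a mean squared error of $O(\eta^2a^2)$.

The other cubes have total mass at most $e^{-P/2}$. By the Cauchy–Schwarz inequality and hypercontractivity, using the overall mean there adds $O(3^De^{-P/4}a^2)$. Both terms are $o(a^2/D)$. Since $\mathbf z$ is independent of $\hat F$,

$$\mathbb E\operatorname{dist}(\tilde{\mathbf f},\mathcal C)^2\le(1+o(1))\frac{a^2}{D+1}. \tag{8}$$

The retained cubes lie in the ball of radius $3\sqrt P$. Comparing volumes gives $|\mathcal C|\le M:=1+(13/\eta)^P$, and $\log M=o(m)$.

*Step 3: the measurements.* Condition on $\mathcal C$ and $\tilde{\mathbf f}$, which are independent of $H$. For $\mathbf c\in\mathcal C$ with $\mathbf c\ne\tilde{\mathbf f}$, the ratio

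$$V_{\mathbf c}=\frac{\|H(\mathbf c-\tilde{\mathbf f})\|^2}{\|\mathbf c-\tilde{\mathbf f}\|^2}$$

has the law of $\chi_m^2/m$. Set $V_{\mathbf c}=1$ if $\mathbf c=\tilde{\mathbf f}$. If $\mathbf c_0$ is a point of $\mathcal C$ nearest to $\tilde{\mathbf f}$, then optimality of $\hat{\mathbf f}$ gives

$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|\le\Big(\max_{\mathbf c}V_{\mathbf c}^{-1/2}\Big)\Big(V_{\mathbf c_0}^{1/2}\operatorname{dist}(\tilde{\mathbf f},\mathcal C)+2\nu\Big).$$

Take $r=\lceil\sqrt{m\log M}\rceil=o(m)$. The inverse moments of the chi-squared law satisfy $\mathbb EV_{\mathbf c}^{-r}\le(1-2r/m)^{-r}$. Consequently,

$$\Big\|\max_{\mathbf c}V_{\mathbf c}^{-1/2}\Big\|_{L^4}\le M^{1/(2r)}(1-2r/m)^{-1/2}=1+o(1).$$

Also $\|V_{\mathbf c_0}^{1/2}\|_{L^4}\le(1+2/m)^{1/4}$. The Cauchy–Schwarz inequality and (8) finish the proof. ∎

**Proof of Theorem 4.1.**

(a) For value evaluations, apply Lemma 4.1 with $D=\lfloor q\rfloor$ and Lemma 4.3(ii) with $\ell=\lceil q\rceil$. For Jacobian evaluations, take $D=\lceil q\rceil$ and $\ell=\lceil q\rceil+1$. In both cases $\ell=D+1\ge3$. The budget conditions hold because $q$ is not an integer and $m/P=P^{o(1)}$.

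(b) Put $\ell_0=\log Q/\log(P/\log Q)$. Then $\ell_0\to\infty$, $\ell_0=o(P)$ and $\ell_0\log(P/\ell_0)=(1+o(1))\log Q$. Fix $\varepsilon\in(0,1)$, and take $D=\lfloor(1-\varepsilon)\ell_0\rfloor$ and $\ell=\lceil(1+\varepsilon)\ell_0\rceil$. These choices give

$$N_D\le\big(e(P+D)/D\big)^D=Q^{1-\varepsilon+o(1)},\qquad\lfloor P/\ell\rfloor^\ell=Q^{1+\varepsilon+o(1)} .$$

Since $D$, $P$ and $m$ are all $Q^{o(1)}$, Lemma 4.1 and Lemma 4.3(i) apply to both types of evaluation. They give

$$\frac{1-o(1)}{(1+\varepsilon)\ell_0}\le\mathcal R(Q)\le\frac{1+o(1)}{(1-\varepsilon)\ell_0}.$$

Letting $\varepsilon\to0$ completes the proof. ∎
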